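\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\renewcommand{\qed}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\numberwithin{equation}{section}

\begin{document}

\title{Satisfaction Margins for Target Profits with Random Multi-Attribute Qualities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Satisfaction Margins with Random Qualities}
\institute{}
\maketitle

\begin{abstract}
A menu of \(L\) service qualities has satisfaction margin \(m\) if every quality is chosen by a whole ball of demands of radius \(m\). We study the largest margin compatible with a target profit when qualities have \(d\geq 2\) attributes. We assume that budgets are linear, that the demands form a convex body, that the qualities are drawn independently from a bounded density with compact support, and that cost plus target profit is continuous and strictly below the highest budget. We prove that \(L^{1/d}\) times the largest margin converges almost surely to a positive constant, which is the value of a convex program over tariffs. Thus the incentive constraints lose only a constant factor compared with simply packing balls into the demand set. Next we study this constant when the profit is within \(\varepsilon\) of its maximum. Under nondegeneracy conditions, it is of order \(\varepsilon\) for a box of demands and of the larger order \(\varepsilon^{(d+1)/(2d)}\) for a ball.
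\end{abstract}

\noindent\textbf{Key words:} Target profits, satisfaction margin, multi-attribute qualities, power diagrams, continuum limit.

\section{Introduction}\label{intro}

A provider who knows little about its customers may still ask two things of a price list. Every sale should earn a prescribed profit, and every quality on the list should be the preferred choice of a whole range of demands. Ganesan~\cite{gan} formalized this as a \emph{profit-satisfaction margin}. The qualities are given, and the provider chooses a price and a nominal demand for each of them. The rationality and incentive constraints must then hold for all demands close to the nominal ones.

In that model a quality is a number, so \(L\) qualities must share an interval of demands and a common margin is at most of order \(1/L\). Services such as cloud computing have several attributes, for example speed, memory and bandwidth. With \(d\) attributes, the demand set has room for \(L\) disjoint balls of radius of order \(L^{-1/d}\). We ask how much of this room can be used by setting prices, and what it costs in profit.

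The answer depends on the qualities. If they lie on a line, then the customers are divided into parallel slabs and the margin is again \(O(1/L)\). We therefore consider a typical profile, obtained by sampling. Here the obvious method does badly. If a fixed smooth tariff \(u\) is used, with nominal demand \(\nabla u(s)\) for quality \(s\), then the margin is at most a constant times the least distance between two qualities, which is of order \(L^{-2/d}\). The margin is a minimum over all qualities, so good prices must also deal with the rare bad spots of the sample, such as clusters and nearly collinear groups.

\subsection*{Related Work}
Quality-based pricing goes back to Mussa and Rosen~\cite{mussa}. For linear budgets, the description of incentive compatibility by convex functions is due to Rochet~\cite{rochet} and underlies multidimensional screening~\cite{rc}. Ganesan~\cite{gan} gives a sufficient condition for achieving a profit-satisfaction margin with one attribute. In his linear example the guaranteed margin decays like \(L^{-2}\) and trades off linearly against profit. That paper allows nonlinear budgets and unequal margins, whereas we use linear budgets and one common margin.

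Geometrically, prices divide the demand set into the cells of a power diagram, and we want every cell to contain a large ball. Aurenhammer, Hoffmann and Aronov~\cite{aha} show that the \emph{volumes} of the cells can be prescribed, but the resulting cells may be thin. Kadets~\cite{kadets} and Akopyan and Karasev~\cite{ak} prove that the relative inradii of the cells add up to at least one, which corresponds to the scale \(1/L\). Borgwardt~\cite{borg} computes power diagrams of maximum margin for given sites and given data points.

Continuum limits are known for other convexity problems on random points. Calder and Smart~\cite{cs} treat convex hull peeling. Kalinin, Lupercio, Serrano and Shkolnikov~\cite{klss} treat planar concave functions with integer slopes and a corner at every sample point, and obtain the Monge--Amp\`ere equation. Their removal estimate plays a role similar to that of our Lemma~\ref{repair}. It holds for all point sets, while for balls no such estimate is possible, as collinear qualities show. The idea of defining an effective operator by testing against quadratics comes from stochastic homogenization~\cite{csw}. We know of no earlier determination of the order of the best margin for random sites, even without a profit constraint.

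\subsection*{Our contributions}
Theorem~\ref{main} shows, for linear budgets and independent qualities satisfying conditions \((a1)\)--\((a3)\) below, that the largest margin is almost surely \((\mu^*+o(1))L^{-1/d}\) with \(\mu^*>0\). In particular the bad spots cause no logarithmic loss. The constant \(\mu^*\) is the value of a convex program involving a function \(\Phi\) of the Hessian of the tariff. This function depends only on \(d\). We determine it up to constant factors but have no closed form for it. The main step is to show that \emph{every} small fraction of the qualities can be given margin \(L^{-1/d}\) by a small change of the tariff.

Theorem~\ref{trade} uses the limit to find the order of the tradeoff near the maximum profit, provided the least profitable quality lies on a ray that meets a region where the density is bounded below. The tradeoff is of linear order if the highest budget is linear in the quality, and has exponent \((d+1)/(2d)\) if the demand set is round.

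Section~\ref{sec2} contains the model and the limit theorem, and Section~\ref{sec3} treats profits near the maximum.

\section{Target profits with random quality profile}\label{sec2}

Fix \(d\geq 2\). A user with demand \(\theta\in\R^d\) has budget \(\theta\cdot s\) for quality \(s\in\R^d\). Nominal demands must lie in a set \(\Theta\), so the highest nominal budget for \(s\) is
\[h(s):=\max_{\theta\in\Theta}\theta\cdot s.\]
The \emph{target price} \(T(s)\) is the cost of quality \(s\) plus the target profit. We assume the following.

\smallskip\noindent
\((a1)\) The set \(\Theta\) is compact and convex, with nonempty interior.\\
\((a2)\) The qualities \(s_1,s_2,\ldots\) are independent, and their common law has a bounded density \(\rho\) and compact support \(Q\).\\
\((a3)\) The function \(T\) is continuous on \(Q\), and \(T<h\) on \(Q\).
\smallskip

Put \(S_L:=\{s_1,\ldots,s_L\}\). Following~\cite{gan}, we call a margin \(m\geq 0\) \emph{achievable} if there are nominal demands \(\theta_1,\ldots,\theta_L\in\Theta\) and prices \(p_1,\ldots,p_L\) such that, for all \(k,l\) and all \(\hat\theta\) with \(|\hat\theta-\theta_k|\leq m\),
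\begin{equation}\label{icir}
\hat\theta\cdot s_k\geq p_k\geq T(s_k)\ \text{ (IR)},\qquad
\hat\theta\cdot s_k-p_k\geq\hat\theta\cdot s_l-p_l\ \text{ (IC)}.
\end{equation}
Here \(|\cdot|\) is the Euclidean norm; applied to a set, it denotes volume. The prices \(p_k=h(s_k)\) achieve margin zero. Let \(M_L\) be the supremum of the achievable margins. Condition \((a3)\) is close to necessary: if \(T>h\) somewhere on \(Q\), then almost surely nothing is achievable for large \(L\).

A \emph{tariff} is a convex function \(u:\R^d\to\R\) such that all its subgradients lie in \(\Theta\), \(u(0)\leq 0\), and \(u\geq T\) on \(Q\). By Alexandrov's theorem~\cite{eg}, a convex function has a second order Taylor expansion almost everywhere. Its Hessian \(\nabla^2u\) is the density of the absolutely continuous part of the distributional Hessian, and the singular part is positive semidefinite. We order symmetric matrices in the usual way and write \(\lambda_{\min}\) for the least eigenvalue.

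\begin{Theorem}\label{main}
There is a function \(\Phi\) on the positive semidefinite \(d\times d\) matrices, depending only on \(d\), with the following properties.\\
\((i)\) It is continuous, concave, nondecreasing, homogeneous of degree one and invariant under orthogonal changes of basis. With \(\kappa_d:=\Phi(\Id)>0\) and a finite constant \(\kappa_d'\),
\begin{equation}\label{size}
\kappa_d\,\lambda_{\min}(A)^{1/2}(\det A)^{1/(2d)}\leq\Phi(A)\leq\kappa'_d\,\lambda_{\min}(A)^{1/2}(\det A)^{1/(2d)}.
\end{equation}
\((ii)\) If \((a1)\)--\((a3)\) hold, then \(L^{1/d}M_L\to\mu^*\) almost surely, where
\begin{equation}\label{prog}
\mu^*:=\sup\{\mu\geq0:\ \Phi(\nabla^2u)\geq\mu\rho^{1/d}\text{ a.e. for some tariff }u\}.
\end{equation}
Moreover \(0<\mu^*<\infty\).
\end{Theorem}

Since \(\Phi\) is concave, the feasible pairs \((u,\mu)\) in~(\ref{prog}) form a convex set. Counting volumes would suggest a multiple of \((\det A)^{1/d}\) in place of \(\Phi(A)\). By~(\ref{size}), the correct quantity is comparable to the geometric mean of \((\det A)^{1/d}\) and \(\lambda_{\min}(A)\).

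\subsection*{Example}
Let \(\rho\) be uniform on \([s_{low},s_{up}]^d\) with \(s_{low}>0\), and let \(\Theta=[\theta_{low},\theta_{up}]^d\). Denote the side lengths by \(\Delta(S)\) and \(\Delta(\theta)\). Suppose that \(T\) is continuous and \(T(s)\leq\theta_{low}\sum_i s^{(i)}\), where the \(s^{(i)}\) are the attributes of \(s\). We claim that
\[L^{1/d}M_L\longrightarrow\kappa_d\,\Delta(\theta)\quad\text{almost surely.}\]
Let \(f(0)=0\), and let \(f'\) equal \(\theta_{low}\) below \(s_{low}\), equal \(\theta_{up}\) above \(s_{up}\), and interpolate linearly in between. Then \(\sum_i f(s^{(i)})\) is a tariff with Hessian \((\Delta(\theta)/\Delta(S))\Id\) inside \(Q\). As \(\rho^{1/d}=1/\Delta(S)\) there, we get \(\mu^*\geq\kappa_d\Delta(\theta)\). Conversely, averaging over orthogonal changes of basis gives \(\Phi(A)\leq\kappa_d\,\mathrm{tr}(A)/d\). For any tariff, each diagonal entry of \(\nabla^2u\) has mean at most \(\Delta(\theta)/\Delta(S)\) over \(Q\). Hence \(\mu^*\leq\kappa_d\Delta(\theta)\).

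\subsection*{Proof of Theorem~\ref{main}}
We say that a convex function \(v\) has \emph{margin \(m\) at \(x\)} if its subdifferential \(\partial v(x)\) contains a closed ball of radius \(m\). This is a local property. Margins add when convex functions are added, and in particular adding a convex function never destroys a margin.

If a tariff \(v\) has margin \(m\) at every point of \(S_L\), then \(m\) is achievable. Indeed, take \(p_k=v(s_k)\) and let \(\theta_k\) be the centre of the ball in \(\partial v(s_k)\). The subgradient inequality at \(s_l\) gives (IC), and at \(0\) it gives \(\hat\theta\cdot s_k\geq p_k\). Conversely, if~(\ref{icir}) holds, then
\begin{equation}\label{env}
v(s):=\max_k\{p_k+\theta_k\cdot(s-s_k)+m|s-s_k|\}
\end{equation}
satisfies \(v(s_k)=p_k\) and \(v(0)\leq0\), and has margin \(m\) at each \(s_k\).

Let \(\omega\) be the volume of the unit ball. We use three standard facts.

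\smallskip\noindent
\((f1)\) For any set \(Y\) of \(k\) points in \(\R^d\) there are numbers \(c_y\), \(y\in Y\), such that every cell
\(W_y:=\{\theta:|\theta|\leq1,\ \theta\cdot y-c_y\geq\theta\cdot z-c_z\text{ for all }z\in Y\}\)
has volume \(\omega/k\)~\cite{aha}.\\
\((f2)\) A convex body \(W\) contains an ellipsoid of volume at least \(d^{-d}|W|\)~\cite{john}.\\
\((f3)\) If \(G_L\) is a function of \(s_1,\ldots,s_L\) that changes by at most a constant \(c\) when one argument is replaced, then \(\mathbb{P}(|G_L-\E G_L|\geq x)\leq2\exp(-2x^2/(c^2L))\)~\cite{mcd}. In particular \(G_L-\E G_L=o(L)\) almost surely.
\smallskip

Lemmas~\ref{repair}, \ref{build} and~\ref{nec} do not involve \(\Theta\) or \(T\), and hold for every density satisfying \((a2)\).

\subsubsection*{Step 1: Repairing any small set of qualities.}

\begin{Lemma}\label{repair}
There is a constant \(K=K(d,\rho)\) such that almost surely the following holds for all large \(L\). For every nonempty \(Y\subseteq S_L\), with \(\delta:=\#Y/L\), there is a convex function on \(\R^d\) that has margin \(L^{-1/d}\) at every point of \(Y\) and has Lipschitz constant at most \(K\delta^{1/(2d)}\log(e/\delta)\).
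\end{Lemma}

\noindent\emph{Proof.} Suppose \(\rho\leq\rho_0\), and \(|s|\leq R\) on \(Q\). Let \(a\in(0,1]\) be a small constant, chosen below. For each integer \(k\in[L^{1/(2d)},L]\) put
\[r:=a(kL)^{-1/(2d)},\quad n:=\lceil\log(eL/k)\rceil,\quad J:=d+n,\quad V:=\omega k(2dr^2)^d.\]
Note that \(LV=\omega(2da^2)^d\). Call a set of \(J+1\) sample points \emph{crowded} if it can be labelled \(y,z_1,\ldots,z_J\) so that all \(|z_i-y|\leq2r\) and the convex hull of the vectors \(\pm(z_i-y)\) has volume at most \(V\).

We first show that few points suffice to meet all crowded sets. Almost surely any \(d+1\) sample points are affinely independent. In a crowded set, order the \(z_i\) so that \(z_1-y,\ldots,z_d-y\) have the largest absolute determinant. By Cramer's rule the other \(z_i\) lie in the parallelepiped \(y+\sum_{i\leq d}[-1,1](z_i-y)\), whose volume is at most \(d!\,V\). So the expected number \(\nu\) of crowded sets satisfies
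\[\nu\leq L\left(L\rho_0\omega(2r)^d\right)^d(L\rho_0\,d!\,V)^n.\]
Choose \(a\) so that \(\rho_0\omega(2a)^d\leq1\) and \(e^{1+d/2}L\rho_0\,d!\,V\leq(2e^2(d+2))^{-1}\). This choice does not depend on \(k\) or \(L\). Using \(Lr^d=a^d(L/k)^{1/2}\), \(L/k\leq e^n\) and \(J+1\leq(d+2)^n\), we get
\[\nu\leq k\left(e^{1+d/2}L\rho_0\,d!\,V\right)^n\leq\frac{k}{2e^2(J+1)}.\]
Let \(j:=\lceil k/(2(J+1))\rceil\). Disjoint sets of indices carry independent points, so, as in~\cite{et}, the probability that there are \(j\) disjoint crowded sets is at most \(\nu^j/j!\leq(e\nu/j)^j\leq e^{-j}\). This is summable over all our pairs \((k,L)\). Thus almost surely, for all large \(L\) and every such \(k\), the union \(Z_k\) of a maximal disjoint family of crowded sets has fewer than \(k/2\) points. By maximality it meets every crowded set.

Now let \(Y\subseteq S_L\) have \(k\geq L^{1/(2d)}\) points. Take \(c_y\) and \(W_y\) from \((f1)\). By \((f2)\), \(W_y\) contains \(\theta_y+E_y\), where \(E_y\) is an ellipsoid centred at the origin with \(|E_y|\geq d^{-d}\omega/k\). Write \(\|x\|_y:=\max_{\xi\in E_y}\xi\cdot x\). The definition of \(W_y\) gives
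\begin{equation}\label{gap}
c_z-c_y-\theta_y\cdot(z-y)\geq\|z-y\|_y\qquad(y,z\in Y).
\end{equation}
The set \(H_y:=\{x:|x|\leq2r,\ \|x\|_y\leq2r^2\}\) is convex and symmetric, and its volume is at most \((2r^2)^d\omega^2/|E_y|\leq V\).

For distinct \(y,z\in Y\setminus Z_k\), draw an arrow from \(y\) to \(z\) if \(z-y\in H_y\). There is no crowded set in \(Y\setminus Z_k\), so every out-degree is less than \(J\). The underlying graph can then be coloured greedily with \(2J\) colours, and so it has an independent set \(Y'\) of size at least \(k/(4J)\).

Put \(c'_y:=c_y+|y|^2/2\). For distinct \(y,z\in Y'\), inequality~(\ref{gap}) yields
\[c'_z-c'_y-(\theta_y+y)\cdot(z-y)\geq\|z-y\|_y+\tfrac12|z-y|^2\geq r|z-y|.\]
For the last step, use the quadratic term if \(|z-y|>2r\), and use \(\|z-y\|_y>2r^2\) otherwise. Therefore the convex function
\[\max_{y\in Y'}\{c'_y+(\theta_y+y)\cdot(s-y)+r|s-y|\}\]
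has margin \(r\) on \(Y'\). It is \((R+2)\)-Lipschitz. After multiplication by \(L^{-1/d}/r\), it has margin \(L^{-1/d}\) on \(Y'\) and Lipschitz constant at most \(a^{-1}(R+2)(k/L)^{1/(2d)}\).

Repeat this with \(Y\setminus Y'\) in place of \(Y\), and so on, and add the functions obtained. While the number of remaining points lies in \((2^{-i-1}\delta L,2^{-i}\delta L]\), there are \(O(i+\log(e/\delta))\) rounds. Each adds \(O((2^{-i}\delta)^{1/(2d)})\) to the Lipschitz constant. The sum over \(i\geq0\) is \(O(\delta^{1/(2d)}\log(e/\delta))\). Once fewer than \(L^{1/(2d)}\) points remain, add \(L^{-1/d}|s-y|\) for each remaining \(y\). This adds at most \(L^{-1/(2d)}\leq\delta^{1/(2d)}\). \qed

\subsubsection*{Step 2: The function \(\Phi\).}
Lemma~\ref{repair} allows us to ignore a small fraction of the qualities, so we define \(\Phi\) by counting failures. Let \(I:=(0,1)^d\). A \emph{cube} is a set \(U=z+\ell I\) with \(\ell>0\). For positive semidefinite \(A\) put \(q_A(x):=x\cdot Ax/2\).

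For a finite set \(X\), let \(N_U(X;A,m,\eta)\) be the least number of points of \(X\cap U\) at which \(v\) fails to have margin \(m\), over all convex \(v\) on \(U\) with \(|v-q_A|\leq\eta\ell^2\). These \(v\) form a compact family under locally uniform convergence, so \(N_U\) is lower semicontinuous in the points of \(U\) and hence measurable. Adding a point raises \(N_U\) by \(0\) or \(1\), so replacing a point changes it by at most \(1\). With \(X_n\) a set of \(n\) independent uniform points in \(I\), define
\begin{align*}
e_n(A,t,\eta)&:=n^{-1}\,\E N_I(X_n;A,tn^{-1/d},\eta),\\
\Phi(A)&:=\sup\{t\geq0:\ \liminf_{n\to\infty}e_n(A,t,\eta)=0\text{ for every }\eta>0\}.
\end{align*}
Multiplying \(v\) by \(c>0\) shows that \(\Phi(cA)=c\Phi(A)\). Adding a convex quadratic to \(v\) shows that \(\Phi\) is nondecreasing.

For any cube \(U\) and integer \(1\leq n\leq L\), with \(a:=n/(L|U|)\), we have
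\begin{equation}\label{comp}
\left|\E N_U(S_L;A,t(aL)^{-1/d},\eta)-n\,e_n(A,t,\eta)\right|\leq L\int_U|\rho-a|+\sqrt n.
\end{equation}
To see this, identify all points outside \(U\). Couple each \(s_i\) with a point that has density \(a\) on \(U\), so that the two differ with probability at most \(\int_U|\rho-a|\). The number of the new points in \(U\) is binomial with mean \(n\), and differs from \(n\) by at most \(\sqrt n\) on average. Finally, for exactly \(n\) uniform points in \(U\) the expectation is \(ne_n(A,t,\eta)\). This follows by rescaling \(U\) to \(I\), since affine functions do not affect margins.

\begin{Lemma}\label{finite}
We have \(\Phi(\Id)>0\), and the upper bound in~(\ref{size}) holds.
\end{Lemma}

\noindent\emph{Proof.} In this proof \(c_1,c_2,\ldots\) are positive constants depending only on \(d\).

Divide \(I\) into equal cubes of side \(\ell\). The uniform sample points that fall into the cube with centre \(z\) are independent and uniform in it. Almost surely, for large \(n\), at most \(2^dn\ell^d\) of the first \(n\) points do so. By Lemma~\ref{repair} and rescaling, there is then a convex \(c_1\ell\)-Lipschitz function \(g_z\) with \(g_z(z)=0\) and margin \(n^{-1/d}/2\) at all these points.

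Put \(r:=\sqrt d\,\ell\), fix a smooth function \(\chi\) on \(\R^d\) with \(\chi(x)=3(|x|-2)\) for \(|x|\geq3\), and set
\[f_z(x):=\max\{g_z(x),\,3c_1\ell(|x-z|-2r)\}-c_1\ell r\,\chi((x-z)/r).\]
The maximum equals its first entry for \(|x-z|\leq r\) and its second entry for \(|x-z|\geq3r\). So \(f_z\) vanishes for \(|x-z|\geq3r\), and \(|f_z|\leq c_2\ell^2\). The Hessian of the smooth term is bounded independently of \(\ell\), and the supports of the \(f_z\) have bounded overlap.

Hence for a suitable \(c_3\), the function \(v:=c_3q_{\Id}+\sum_zf_z\) is locally a smooth convex function plus the maxima belonging to nearby centres \(z\). It is therefore convex, has margin \(n^{-1/d}/2\) at all \(n\) points, and is within \(c_4\ell^2\) of \(c_3q_{\Id}\). Since \(\ell\) can be arbitrarily small, \(\Phi(c_3\Id)\geq1/2\).

For the upper bound we need a fact about the measure \(\Delta w\) of a convex function \(w\). If \(\partial w(y)\) contains a segment of length \(2\beta\), then
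\begin{equation}\label{lap}
\Delta w(\{x:|x-y|<r\})\geq c_5\,\beta r^{d-1}
\end{equation}
whenever this ball lies in the domain of \(w\). Indeed, let \(f(\tau)\) be the mean of \(w-w(y)\) over the sphere of radius \(\tau\) about \(y\). Then \(f\) is convex, \(f(0)=0\) and \(f(\tau)\geq c_6\beta\tau\), so \(f'\geq c_6\beta\). By the divergence theorem, the ball of radius \(\tau\) has measure \(d\omega\tau^{d-1}f'(\tau)\) for almost every \(\tau\). This gives~(\ref{lap}).

Let \(A\) be positive definite and \(0<t<\Phi(A)\). Use the coordinates \(y=A^{1/2}x\). Then \(q_A\) becomes \(|y|^2/2\), and \(I\) becomes a parallelepiped \(P\) of volume \((\det A)^{1/2}\). A ball of subgradients of radius \(tn^{-1/d}\) becomes an ellipsoid containing a segment of length \(2\beta\), where \(\beta:=tn^{-1/d}\lambda_{\min}(A)^{-1/2}\).

Fix a compact \(P'\subset P\) of volume \(3|P|/4\), and a smooth function \(0\leq\varphi\leq1\) with compact support in \(P\) that equals \(1\) near \(P'\). Now define \(r\) by \(n\omega(2r)^d=|P|/4\). Call a sample point \emph{isolated} if it lies in \(P'\) and no other sample point is within distance \(2r\). Each point is isolated with probability at least \(1/2\).

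For any \(\eta>0\) there are arbitrarily large \(n\) with \(e_n(A,t,\eta)\leq1/4\). For some sample of this size, there is thus a convex \(w\) within \(\eta\) of \(|y|^2/2\) that satisfies~(\ref{lap}) at \(n/4\) or more isolated points. The balls of radius \(r\) about these points are disjoint, and lie in \(\{\varphi=1\}\) if \(n\) is large. Therefore
\[\frac n4\,c_5\,\beta r^{d-1}\leq\int w\,\Delta\varphi\leq d|P|+\eta\int|\Delta\varphi|.\]
The left side equals \(c_7\,t\,\lambda_{\min}(A)^{-1/2}|P|^{1-1/d}\). Letting \(\eta\to0\) proves the bound. For singular \(A\) it follows from \(\Phi(A)\leq\Phi(A+\varepsilon\Id)\). \qed

So \(\Phi\) is finite and positive on the positive definite matrices. It is also continuous there, because \((1-\varepsilon)A\leq A'\leq(1+\varepsilon)A\) for all \(A'\) near \(A\). By the upper bound, it vanishes and is continuous at singular matrices.

\subsubsection*{Step 3: Serving most of the qualities.}

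\begin{Lemma}\label{build}
Let \(u\) be a smooth function on \(\R^d\) with positive definite Hessian. Let \(\mu,\varepsilon>0\), and put \(\sigma:=(\Phi(\nabla^2u)/\mu)^d\). Almost surely, for all large \(L\), there is a convex function \(v_L\) on \(\R^d\) that has margin \(\mu L^{-1/d}\) at all but at most
\[\left(2\int(\rho-\sigma)_++5\varepsilon\right)L\]
points of \(S_L\). Moreover \(v_L\to u\) and \(\partial v_L\to\nabla u\), both uniformly on \(\R^d\).
\end{Lemma}

\noindent\emph{Proof.} We may assume \(\varepsilon<1\). Take a small \(\alpha>0\) and a fine grid of cubes \(U_j\). Let \(A_j\) be \((1-\alpha)\) times the Hessian of \(u\) at the centre of \(U_j\). Let \(a_j\) be \((1-2\alpha)^d\) times the mean of \(\min(\rho,\sigma)\) on \(U_j\). Keep the finitely many cubes with \(a_j>0\), and put \(\tilde\rho:=\sum_ja_j\mathbf{1}_{U_j}\), so that \(\int\tilde\rho\leq1\). If first \(\alpha\) and then the mesh are small enough, we have
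\[\beta:=\int|\rho-\tilde\rho|\leq\int(\rho-\sigma)_++\varepsilon,\qquad t_j:=\mu a_j^{1/d}<\Phi(A_j),\]
and \(\nabla^2u-A_j\geq\gamma\Id\) on each \(U_j\), for some \(\gamma>0\).

Fix a smooth function \(\psi\) that equals \(-1\) near the boundary of \(I\) and equals \(1\) on the concentric \emph{inner cube} of volume \(1-\varepsilon\). Choose \(\eta>0\) with \(2\eta\nabla^2\psi\geq-\gamma\Id\) on \(I\). Then choose integers \(n_j\) with \(e_{n_j}(A_j,t_j,\eta)+n_j^{-1/2}\leq\varepsilon\).

Fill \(U_j\), apart from a volume \(o(1)\), with disjoint cubes \(U=z+\ell I\) of volume \(n_j/(a_jL)\). On each of them let \(v_U\) attain \(N_U:=N_U(S_L;A_j,\mu L^{-1/d},\eta)\), and put
\[v_L(x):=\max\left\{u(x),\ v_U(x)+\left[u(x)-q_{A_j}(x)+2\eta\ell^2\psi((x-z)/\ell)\right]\right\}.\]
Elsewhere put \(v_L:=u\). The function in square brackets is convex on \(U\). Since \(|v_U-q_{A_j}|\leq\eta\ell^2\), the maximum equals \(u\) near the boundary of \(U\), and equals the second entry on the inner cube of \(U\). So \(v_L\) is locally convex, hence convex, and it inherits the margins of \(v_U\) on the inner cube.

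We have \(\sup|v_L-u|=O(L^{-2/d})\), and \(v_L=u\) outside a fixed compact set. Difference quotients with step \(L^{-1/d}\) then show that every subgradient of \(v_L\) at \(x\) is within \(O(L^{-1/d})\) of \(\nabla u(x)\), uniformly in \(x\).

The number of failures is at most \(G_L\), defined as \(\sum_UN_U\) plus the number of sample points outside the inner cubes. By~(\ref{comp}), the first part has expectation at most \((\varepsilon+\beta)L\). The second has expectation at most \((\varepsilon+\beta+o(1))L\). Applying \((f3)\) to \(G_L\) completes the proof. \qed

We can now finish part \((i)\). For positive definite \(A\), apply Lemma~\ref{build} to the uniform density on \(I\), with \(u=q_A\) and \(\mu=\Phi(A)\). The integral in the lemma is then zero. Do the same for a second positive definite matrix \(A'\) on the same sample, and add the two functions. As \(\varepsilon\) is arbitrary, bounded convergence gives \(\Phi(A+A')\geq\Phi(A)+\Phi(A')\). Together with homogeneity and continuity, this proves concavity.

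Next let \(G\) be an invertible matrix with least singular value \(g\). Apply the lemma to the uniform density on \(GI\), with \(u=q_A\) and \(\mu=\Phi(A)|\det G|^{1/d}\). The function \(v_L(Gx)\) has subdifferential \(G^{\top}\partial v_L(Gx)\), and so
\[\Phi(G^{\top}AG)\geq g\,|\det G|^{1/d}\,\Phi(A).\]
Orthogonal \(G\) give the invariance. Taking \(A=\Id\) and \(G\) symmetric positive definite gives the lower bound in~(\ref{size}) for the matrix \(G^2\).

\subsubsection*{Step 4: The Hessian condition is necessary.}

\begin{Lemma}\label{nec}
Almost surely the following holds for every \(\mu>0\). Suppose that, along some subsequence, convex functions \(v_L\) on \(\R^d\) have margin \(\mu L^{-1/d}\) at all points of \(S_L\) and converge locally uniformly to \(u\). Then \(\Phi(\nabla^2u)\geq\mu\rho^{1/d}\) almost everywhere.
\end{Lemma}

\noindent\emph{Proof.} By \((f3)\), almost surely \(N_U(S_L;A,\mu'L^{-1/d},\eta)\) differs from its expectation by \(o(L)\) for all rational choices of \(U,A,\mu',\eta\). Fix such an outcome.

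Let \(x\) be a Lebesgue point of \(\rho\) at which \(u\) has a second order expansion, with Hessian \(A_0\). Suppose the conclusion fails at \(x\). Then \(\rho(x)>0\), and there are \(t\) and a rational \(\mu'\leq\mu\) with \(\Phi(A_0)<t<\mu'\rho(x)^{1/d}\). By the definition of \(\Phi\), there are \(c>0\) and a rational \(\eta>0\) such that \(e_n(A_0,t,2\eta)\geq c\) for all large \(n\). Choose a rational positive definite \(A\) with \(|q_A-q_{A_0}|\leq\eta/2\) on \(I\). Then \(e_n(A,t,\eta)\geq c\) for all large \(n\).

Take a rational cube \(U\ni x\) whose side \(\ell\) is so small that \(u-q_{A_0}\) is within \(\eta\ell^2/4\) of an affine function on \(U\), and
\[\rho(x)|U|\leq1,\qquad\int_U|\rho-\rho(x)|\leq\tfrac c2\,\rho(x)|U|.\]
For large \(L\) in the subsequence, \(v_L-q_A\) is within \(\eta\ell^2\) of an affine function on \(U\). Hence \(N_U(S_L;A,\mu'L^{-1/d},\eta)=0\).

On the other hand, apply~(\ref{comp}) with \(n=\lfloor L\rho(x)|U|\rfloor\). Then \(a\to\rho(x)\), so \(t(aL)^{-1/d}\leq\mu'L^{-1/d}\) for large \(L\), and
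\[\E N_U(S_L;A,\mu'L^{-1/d},\eta)\geq\tfrac c2\,\rho(x)|U|L-o(L).\]
This contradicts the choice of the outcome. \qed

\subsubsection*{Step 5: Proof of part \((ii)\).}
By (IC), the balls of radius \(m\) about the nominal demands have disjoint interiors. Their centres lie in \(\Theta\), so comparing volumes gives \(M_L=O(L^{-1/d})\).

Suppose \(0<\mu<\limsup L^{1/d}M_L\). Then \(m=\mu L^{-1/d}\) is achievable along a subsequence. The corresponding functions \(v_L\) in~(\ref{env}) satisfy
\[v_L(s')-v_L(s)\leq h(s'-s)+m|s'-s|,\qquad T(s_1)\leq v_L(s_1)\leq h(s_1).\]
So a further subsequence converges locally uniformly to a convex function \(u\). We have \(u(0)\leq0\) and \(u(s')-u(s)\leq h(s'-s)\), and the latter places all subgradients of \(u\) in \(\Theta\). Also \(u(s_k)\geq T(s_k)\) for every \(k\), and the \(s_k\) are almost surely dense in \(Q\). Thus \(u\) is a tariff, and Lemma~\ref{nec} gives \(\mu\leq\mu^*\). Hence \(\limsup L^{1/d}M_L\leq\mu^*\) almost surely.

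For the reverse inequality we first construct a tariff with room to spare. Let \(\zeta:=\min_Q(h-T)>0\), and let \(\theta_0\) be an interior point of \(\Theta\). Mollify \((1-\varepsilon)h(s)+\varepsilon\theta_0\cdot s-\zeta/2\) and add a small multiple of \(\sqrt{1+|s|^2}\). If the parameters are small enough, the result \(u_0\) is smooth with positive definite Hessian, has \(u_0(0)<0\) and \(u_0>T\) on \(Q\), and has its gradients in a compact subset of the interior of \(\Theta\). As \(\rho\) is bounded and \(Q\) is compact, this already shows that \(\mu^*>0\).

Now let a tariff \(u\) satisfy the constraint in~(\ref{prog}) with \(\mu>0\). Fix \(\alpha\in(0,1)\) and put \(\mu':=(1-\alpha)\mu\). With \(\varphi_\tau\) a mollifier of radius \(\tau>0\), set
\[w_\tau:=(1-\alpha)(u*\varphi_\tau)+\alpha u_0.\]
There is a \(\gamma>0\) such that, for all small \(\tau\), we have \(w_\tau(0)\leq-\gamma\), \(w_\tau\geq T+\gamma\) on \(Q\), and every gradient of \(w_\tau\) has distance at least \(\gamma\) from the complement of \(\Theta\).

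Since \(\nabla^2(u*\varphi_\tau)\geq(\nabla^2u)*\varphi_\tau\), monotonicity and Jensen's inequality give
\[\Phi(\nabla^2w_\tau)\geq\mu'\,(\rho^{1/d}*\varphi_\tau).\]
Also \((\rho^{1/d}*\varphi_\tau)^d\to\rho\) in mean as \(\tau\to0\). So for any \(\delta_0>0\) we can choose \(\tau\) such that Lemma~\ref{build}, applied to \(w_\tau\) and \(\mu'\), gives functions \(v_L\) with margin \(\mu'L^{-1/d}\) at all points of \(S_L\) outside a set \(Y\) of at most \(\delta_0L\) points.

The set \(Y\) depends on the sample, but Lemma~\ref{repair} holds for all subsets simultaneously. Let \(g_L\) be the function it provides, normalized by \(g_L(0)=0\), with \(g_L=0\) if \(Y\) is empty. Since \(\gamma\) does not depend on \(\tau\), we may choose \(\delta_0\) so that \(\mu'g_L\) has Lipschitz constant at most \(\gamma/2\) and absolute value at most \(\gamma/2\) on \(Q\). For large \(L\), the function \(v_L+\mu'g_L\) is then a tariff with margin \(\mu'L^{-1/d}\) at every point of \(S_L\).

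Thus \(\liminf L^{1/d}M_L\geq(1-\alpha)\mu\) almost surely. Letting \(\alpha\to0\) and \(\mu\to\mu^*\) along sequences proves the convergence, and \(M_L=O(L^{-1/d})\) shows that \(\mu^*\) is finite. \qed

\noindent\emph{Remark.} The exponent \(1/(2d)\) in Lemma~\ref{repair} cannot be increased. Take \(\rho\) uniform on \(I\), fix \(\delta\in(0,1)\), and let \(Y\) consist of the sample points in the slab \(\{s^{(1)}<\delta\}\). Suppose that for infinitely many \(L\), some \(\Lambda\)-Lipschitz convex function has margin \(L^{-1/d}\) on \(Y\). Lemma~\ref{nec}, applied to the uniform sample in the slab, gives a \(\Lambda\)-Lipschitz convex \(u\) with \(\Phi(\nabla^2u)\geq1\) almost everywhere in the slab. The mean of \(\nabla^2u\) over the slab is at most \(2d\Lambda\,\mathrm{diag}(\delta^{-1},1,\ldots,1)\). By Jensen's inequality and~(\ref{size}), \(\Lambda\geq\delta^{1/(2d)}/(2d\kappa_d')\).

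\section{Target profits near the maximum}\label{sec3}

We now vary the target. Let the cost \(C\) be continuous on \(Q\), let \(B\) be continuous and positive on \(Q\), and put \(T=C+bB\). The choice \(B=1\) is a fixed profit per sale, and \(B=C\) is a fixed percentage. Condition \((a3)\) holds exactly when
\[b<b^*:=\min_{s\in Q}\frac{h(s)-C(s)}{B(s)}.\]
For such \(b\), write \(\mu^*(b)\) for the limit in Theorem~\ref{main}. We use one further condition.

\smallskip\noindent
\((a4)\) The minimum defining \(b^*\) is attained at a point \(s^*\neq0\) such that, for some \(t>0\), the density \(\rho\) is bounded below by a positive constant near \(ts^*\).
\smallskip

The notation \(f\asymp g\) means that \(f/g\) stays between two positive constants.

\begin{Theorem}\label{trade}
Under \((a1)\) and \((a2)\), the function \(\mu^*(b)\) is concave and nonincreasing for \(b<b^*\). If \((a4)\) also holds, then the following are true as \(b\uparrow b^*\).\\
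\((i)\) If \(h\) is linear on a neighbourhood of \(Q\), then \(\mu^*(b)\asymp b^*-b\).\\
\((ii)\) If \(h\) is twice continuously differentiable on a neighbourhood of \(Q\), with Hessian of rank \(d-1\), then \(\mu^*(b)\asymp(b^*-b)^{(d+1)/(2d)}\).
\end{Theorem}

Case \((i)\) applies when \(\Theta\) is a box with sides parallel to the axes and all attributes are positive on \(Q\). Case \((ii)\) applies when \(\Theta\) is a ball or an ellipsoid and \(0\notin Q\). In the first case, a single customer type has the highest budget for every quality. In the second, qualities in different directions appeal to different types, which makes them cheaper to separate.

\subsection*{Proof of Theorem~\ref{trade}}
A tariff for \(b\) is also a tariff for every smaller \(b\). Convex combinations of tariffs are tariffs for the corresponding combinations of \(b\), and \(\Phi\) is concave. This proves the first assertion.

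Let \(\varepsilon:=b^*-b\) be small. Put \(j=0\) in case \((i)\) and \(j=d-1\) in case \((ii)\). We must show that \(\mu^*(b)\asymp\varepsilon^{1-j/(2d)}\). Below, \(c_1,c_2,\ldots\) are positive constants that do not depend on \(\varepsilon\).

For the lower bound, let \(\theta_0\) be an interior point of \(\Theta\). Put
\[u_1(s):=\theta_0\cdot s+c_1\left(\sqrt{1+|s|^2}-1\right),\]
with \(c_1\) so small that the gradients of \(u_1\) lie in \(\Theta\). Since \(h\geq T+\varepsilon B\) on \(Q\), the function \(u:=(1-c_2\varepsilon)h+c_2\varepsilon u_1\) is a tariff if \(c_2\) is small. On \(Q\), all eigenvalues of \(\nabla^2u\) are at least \(c_3\varepsilon\), and \(j\) of them are at least \(c_3\). By~(\ref{size}),
\[\Phi(\nabla^2u)\geq\kappa_dc_3\,\varepsilon^{1/2+(d-j)/(2d)}=\kappa_dc_3\,\varepsilon^{1-j/(2d)}\quad\text{on }Q.\]
As \(\rho\) is bounded, the lower bound follows.

For the upper bound, let \(u\) be any tariff with \(\Phi(\nabla^2u)\geq\mu\rho^{1/d}\) almost everywhere. Since \(u(0)\leq0\) and the subgradients lie in \(\Theta\), we have \(u\leq h\). Also \(u(s^*)\geq h(s^*)-\varepsilon B(s^*)\). Put \(x:=ts^*\), with \(t\) as in \((a4)\). If \(t\geq1\), then convexity and \(u(0)\leq0\) give \(u(x)\geq tu(s^*)\). If \(t<1\), then \(u(x)\geq u(s^*)-(1-t)h(s^*)\). In both cases
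\begin{equation}\label{touch}
u(x)\geq h(x)-c_4\varepsilon.
\end{equation}

Let \(G:=c_5\Id\) in case \((i)\). In case \((ii)\), let \(G\) be the symmetric matrix with eigenvalue \(c_5\) along \(x\) and eigenvalue \(c_5\sqrt\varepsilon\) on the orthogonal complement. Choose \(c_5\) so small that \(\rho\geq c_6\) on the ellipsoid \(E:=\{x+Gy:|y|\leq1\}\) and \(c_5<|x|\).

Let \(l(s):=\nabla h(x)\cdot s\). In case \((i)\) we have \(h=l\) on \(E\). In case \((ii)\), homogeneity of \(h\) shows that \(h-l\) and its gradient vanish on the ray through \(x\), so Taylor's theorem gives \(h-l\leq c_7\varepsilon\) on \(E\). In either case the convex function \(u-l\) is at most \(c_7\varepsilon\) on \(E\), and by~(\ref{touch}) it is at least \(-c_4\varepsilon\) at the centre. Since \(E\) is centrally symmetric, it follows that \(|u-l|\leq c_8\varepsilon\) on \(E\).

Fix a smooth probability density \(\varphi\) supported in the unit ball, and put \(\bar A:=\int\nabla^2u(x+Gy)\,\varphi(y)\,dy\). Integrating by parts and discarding the singular part of the Hessian, we get
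\[G\bar AG\leq\int(u-l)(x+Gy)\,\nabla^2\varphi(y)\,dy\leq c_9\,\varepsilon\,\Id.\]
Jensen's inequality, monotonicity and~(\ref{size}) now give
\[\mu\,c_6^{1/d}\leq\Phi(\bar A)\leq c_9\,\varepsilon\,\Phi(G^{-2})\leq c_{10}\,\varepsilon^{1-j/(2d)}.\]
This is the required upper bound. \qed

\subsection*{Example}
Take \(d=2\), let the qualities be uniform on \([1,2]^2\), and let \(C(s)=\theta_0\cdot s\) with \(\theta_0=(2,2)\).

If \(\Theta=\theta_0+[-1,1]^2\) and \(B(s)=s^{(1)}+s^{(2)}\), then \(h=C+B\) on \(Q\). So \(b^*=1\) and \((a4)\) holds. The largest margin is \((\mu^*(b)+o(1))/\sqrt L\), with \(\mu^*(b)\asymp1-b\).

If instead \(\Theta\) is the unit disc about \(\theta_0\) and \(B(s)=|s|\), then again \(h=C+B\) and \(b^*=1\), but now \(\mu^*(b)\asymp(1-b)^{3/4}\). Thus a small limiting margin \(\mu\) costs a profit of order \(\mu\) for the square, and only of order \(\mu^{4/3}\) for the disc.

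\section{Conclusion and future work}
For linear budgets and independently sampled qualities, under \((a1)\)--\((a3)\), the profit-satisfaction tradeoff has a deterministic limit at the packing scale \(L^{-1/d}\). In the two cases of Theorem~\ref{trade}, the shape of the demand set decides its order near the maximum profit. We have not found the value of \(\kappa_d\), even for \(d=2\), nor a rate of convergence. We also do not know whether the logarithm in Lemma~\ref{repair} is needed. Finally, our proof relies on adding and averaging tariffs, so general nonlinear budgets would require a different argument.

\begin{thebibliography}{99}
\bibitem{ak} A. Akopyan and R. Karasev, Kadets-type theorems for partitions of a convex body, \emph{Discrete Comput. Geom.} 48 (2012). arXiv:1106.5635.
\bibitem{aha} F. Aurenhammer, F. Hoffmann and B. Aronov, Minkowski-type theorems and least-squares clustering, \emph{Algorithmica} 20 (1998), 61--76.
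\bibitem{borg} S. Borgwardt, On soft power diagrams, arXiv:1307.3949.
\bibitem{csw} L. A. Caffarelli, P. E. Souganidis and L. Wang, Homogenization of fully nonlinear, uniformly elliptic and parabolic partial differential equations in stationary ergodic media, \emph{Comm. Pure Appl. Math.} 58 (2005), 319--361.
\bibitem{cs} J. Calder and C. K. Smart, The limit shape of convex hull peeling, \emph{Duke Math. J.} 169 (2020). arXiv:1805.08278.
\bibitem{et} P. Erd\H{o}s and P. Tetali, Representations of integers as the sum of \(k\) terms, \emph{Random Structures Algorithms} 1 (1990), 245--261.
\bibitem{eg} L. C. Evans and R. F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}, CRC Press, 1992, Chapter 6.
\bibitem{gan} G. Ganesan, Computing prices for target profits in contracts, arXiv preprint, March 2021.
\bibitem{john} F. John, Extremum problems with inequalities as subsidiary conditions, in \emph{Studies and Essays Presented to R. Courant}, Interscience, 1948, 187--204.
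\bibitem{kadets} V. Kadets, Coverings by convex bodies and inscribed balls, \emph{Proc. Amer. Math. Soc.} 133 (2005).
\bibitem{klss} N. Kalinin, E. Lupercio, H. Serrano and M. Shkolnikov, Many-point tropical relaxation and the Monge--Amp\`ere equation, arXiv:2607.25878.
\bibitem{mcd} C. McDiarmid, On the method of bounded differences, in \emph{Surveys in Combinatorics}, Cambridge University Press, 1989, 148--188.
\bibitem{mussa} M. Mussa and S. Rosen, Monopoly and product quality, \emph{J. Econom. Theory} 18 (1978), 301--317.
\bibitem{rochet} J.-C. Rochet, A necessary and sufficient condition for rationalizability in a quasi-linear context, \emph{J. Math. Econom.} 16 (1987), 191--200.
\bibitem{rc} J.-C. Rochet and P. Chon\'e, Ironing, sweeping, and multidimensional screening, \emph{Econometrica} 66 (1998), 783--826.
\end{thebibliography}

\end{document}
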